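# LOCAL CONVERGENCE OF A SIXTH ORDER FAMILY OF SOLVERS AT SIMPLE SOLUTIONS AND AT SINGULAR SOLUTIONS WITH A REGULAR DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball convergence theorem of Argyros and George for a weighted three-step family requires an invertible derivative at the solution. We extend it to singular solutions in Banach spaces at which the degenerate part of the operator has a leading term of degree $m\ge2$ that is regular along one kernel direction. The kernel may have any dimension, and the solution need not be isolated. Under Dini-type conditions on the first derivative, we find which rational weights guarantee convergence, together with their exact linear rates. The starting points form a starlike domain, of density one in finite dimensions. We then give a weight that also uses the Newton correction, but needs no further evaluations and no knowledge of $m$ or of the kernel. It leaves the method unchanged near simple solutions. For sufficiently smooth operators, its R-order at these singular solutions is at least $(1+\sqrt{17})/2\approx2.56$ if $m=2$, and at least $\sqrt3$ if $m\ge3$.

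**Key words:** *Banach space, sixth order method, singular solution, local convergence, R-order.*

**2010 Mathematical Subject Classification:** *65J15, 65H10, 49M15, 47J25*

## 1. Introduction

Let $B_1,B_2$ be real Banach spaces, let $\Omega\subset B_1$ be open and convex, and let $F:\Omega\to B_2$ be continuously differentiable. To approximate a solution $x_*$ of
$$F(x)=0,$$
Alzahrani, Behl and Alshomrani [1] proposed the family
$$\begin{aligned}y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-A_nF'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-2\big(3(F'(x_n)+F'(y_n))^{-1}-F'(x_n)^{-1}\big)F(z_n).\end{aligned}\tag{1}$$
Their weight $A_n$ is a function of $V_n=(F'(x_n)+F'(y_n))^{-1}F'(x_n)$, and suitable weights give order six.

Argyros and George [2, Theorem 1] obtained a convergence ball for (1) from conditions on $F'$ alone. Later papers treat related schemes in this way [3, 16], or derive order six from three derivatives [4]. These results concern *simple* solutions, where $F'(x_*)$ is invertible. This excludes turning points, bifurcation points and nonisolated solutions. For instance, on $C[0,1]$ let
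$$F(x)(t)=e^{x(t)}-1-3t\int_0^1\tau x(\tau)\,d\tau .\tag{2}$$
This operator is analytic and $F(0)=0$. But $F'(0)$ annihilates the function $x(t)=t$, so [2] does not apply.

At singular solutions satisfying a regularity condition, Newton's method converges linearly from a starlike domain; see Reddien [15], Griewank [7], and Izmailov, Kurennoy and Solodov [8]. Superlinear variants are given in [6, 10, 11, 13]. To our knowledge, the orders proved for them do not exceed two per cycle. As noted in [9], where a homotopy method for corank one is developed, the results of [6, 10, 13] also need further nondegeneracy conditions on higher derivatives. Anderson acceleration is analysed in [5]. Deflation [12] restores quadratic convergence at isolated solutions, but it changes the system and requires rank decisions. We know of no result for (1) at singular solutions of operator equations.

We prove three theorems.

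- Theorem 1 is an elementary refinement of [2, Theorem 1], with a radius at least as large. It is included so that our results contain that theorem.
- Theorem 2 replaces invertibility of $F'(x_*)$ by regularity along one kernel direction, still with conditions on $F'$ only. It gives a necessary and sufficient criterion for a rational weight to guarantee convergence, and the exact rate.
- Theorem 3 gives one weight that detects such a singularity and its degree $m$. Under additional smoothness it converges superlinearly for every $m$, and faster than quadratically for $m=2$, with no further nondegeneracy condition.

Several ideas are borrowed. The regularity condition, the starlike domains and the use of an ordinary step to enter a cone around the kernel come from [7, 8, 15]. Stopping slightly short of the solution in order to stay in that cone is due to Kelley and Suresh [11]. Our weight for $m=2$ is modelled on Schröder's method for multiple roots [17].

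Section 2 contains the analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Local convergence

Let $U(x,t)$ be the open ball with center $x$ and radius $t$, and put $e_n=\|x_n-x_*\|$. For one step $x\mapsto x_+$ of (1), write
$$P=F'(x),\quad Q=F'(y),\quad d=P^{-1}F(x),\quad H=3P^{-1}(P-Q).$$
Since $P+Q=P(2I-H/3)$, we have $V=3(6I-H)^{-1}$, and the step is
$$y=x-\tfrac23d,\qquad z=x-Ad,\qquad x_+=z-\mu(H)P^{-1}F(z),\qquad \mu(h)=\frac{6+2h}{6-h}.$$
Rational functions of $V$ are thus rational functions of $H$. A *rational weight* is $A=\varphi(H)$, with $\varphi$ a real rational function.

For integers $m\ge2$, define
$$h_m=3\Big(1-\big(1-\tfrac2{3m}\big)^{m-1}\Big),\qquad \zeta=1-\frac{\varphi(h_m)}m,\qquad \rho=\zeta-\frac{\mu(h_m)}m\,\zeta^m .\tag{3}$$
With $c=2/3$, the derivative of $(m-1)\log(1-c/m)$ is less than $-\frac cm+\frac{c(m-1)}{m(m-c)}<0$. Hence $h_m$ increases strictly from $h_2=1$ to $3(1-e^{-2/3})<3/2$.

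We use the following conditions.

$(\mathcal C_1)$ $F(x_*)=0$, and $L=\Gamma F'(x_*)$ is a projection for some isomorphism $\Gamma:B_2\to B_1$. Put $\Pi=I-L$ and $N=\Pi B_1=\ker F'(x_*)$.

$(\mathcal C_2)$ For a continuous nondecreasing function $\omega_0$ and all $x\in\Omega$,
$$\|L\Gamma(F'(x)-F'(x_*))\|\le\omega_0(\|x-x_*\|).$$

$(\mathcal C_3)$ $N\ne\{0\}$ and $\int_0^1\omega_0(t)\,dt/t<\infty$. There are $m\ge2$ and a bounded symmetric $m$-linear map $T:B_1^m\to N$ such that, on $\Omega$,
$$\|\Pi\Gamma F'(x)-mT(x-x_*)^{m-1}\|\le\|x-x_*\|^{m-1}\omega_0(\|x-x_*\|).$$
Moreover, there is a *regular vector*, that is, a vector $u\in N$ for which $L+mTu^{m-1}$ is invertible.

$(\mathcal C_4)$ There are bounded symmetric maps $S$ (bilinear) and $K$ (trilinear) with
$$\Gamma F'(x_*+\xi)=L+2S(\xi,\cdot)+3K(\xi,\xi,\cdot)+O(\|\xi\|^3).$$

Condition $(\mathcal C_1)$ holds at any solution where $F'(x_*)$ is Fredholm of index zero. If $N=\{0\}$, then $(\mathcal C_1)$ and $(\mathcal C_2)$ are the conditions $(\mathcal A_1)$ and $(\mathcal A_2)$ of [2]. A vector $u\in N$ is regular exactly when $Tu^{m-1}$ is invertible on $N$. Condition $(\mathcal C_4)$ holds if $F'''$ is Lipschitz.

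Method (1) is unchanged when $F$ is replaced by $\Gamma F$. In all proofs we therefore take $\Gamma=I$ and $x_*=0$. We write $\hat x=x-d$ for the Newton point, so that $y=(x+2\hat x)/3$.

First let $N=\{0\}$. Put $\bar\omega(t)=\int_0^1\omega_0(\tau t)\,d\tau$ and $J(x)=\int_0^1F'(x_*+\tau(x-x_*))\,d\tau$. Let $\eta,\eta_1,q$ be nondecreasing functions such that, with $t=\|x-x_*\|$,
$$\|\Gamma(F'(x)-J(x))\|\le\eta(t),\qquad\|\Gamma J(x)\|\le\eta_1(t),\qquad\|I-A\|\le q(t).\tag{4}$$
By $(\mathcal C_2)$, the choices $\eta=\omega_0+\bar\omega$ and $\eta_1=1+\bar\omega$ are always possible. Define
$$g_0=\frac\eta{1-\omega_0},\qquad g_1=\frac{1+2g_0}3,\qquad g_2=g_0+\frac{q\eta_1}{1-\omega_0},\qquad\chi(t)=\omega_0(t)+\omega_0(g_1(t)t),$$
$$g_3(t)=\frac{g_2(t)}{2-\chi(t)}\Big[\chi(t)+2\bar\omega(g_2(t)t)+\frac{2\chi(t)\,\eta_1(g_2(t)t)}{1-\omega_0(t)}\Big].$$

**Theorem 1.** *Let $(\mathcal C_1)$ and $(\mathcal C_2)$ hold with $N=\{0\}$. Suppose that (4) holds on $U(x_*,R)\subset\Omega$, and that $\omega_0,g_1,g_2,g_3<1$ on $[0,R)$. Then, for $x_0\in U(x_*,R)$, method (1) is well defined and converges to $x_*$, with*
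$$\|y_n-x_*\|\le g_1(e_n)e_n,\qquad\|z_n-x_*\|\le g_2(e_n)e_n,\qquad e_{n+1}\le g_3(e_n)e_n.$$
*No other zero $x\in\Omega$ of $F$ satisfies $\bar\omega(\|x-x_*\|)<1$.*

**Proof.** Let $t=\|x\|<R$. The Banach lemma gives $\|P^{-1}\|\le1/(1-\omega_0(t))$. We have
$$d=P^{-1}J(x)x,\qquad \hat x=P^{-1}(P-J(x))x,\qquad z=\hat x+(I-A)d,$$
and the bounds for $y$ and $z$ follow. Both $\|P-Q\|$ and $\|P+Q-2I\|$ are at most $\chi(t)<2$, so $\|(P+Q)^{-1}\|\le1/(2-\chi(t))$. The third bound follows from
$$x_+=(P+Q)^{-1}(P+Q-2J(z))z-2P^{-1}(P-Q)(P+Q)^{-1}J(z)z.$$
By induction, $e_n\le g_3(e_0)^ne_0$. Finally, $F(x)=J(x)x$, and $J(x)$ is invertible when $\bar\omega(\|x\|)<1$. □

If the functions $\omega,\omega_1$ of [2] are available, take $\eta(t)=\int_0^1\omega(\tau t)\,d\tau$ and $\eta_1(t)=\min\{1+\bar\omega(t),\int_0^1\omega_1(\tau t)\,d\tau\}$. Since $\omega_1\ge1$ and $\bar\omega\le\omega_0$, each $g_i$ is at most its counterpart in [2]. So the radius of [2] is always allowed in Theorem 1.

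We now turn to singular solutions. A full ball cannot be expected, because $F'$ may be singular on a hypersurface through $x_*$. Consider the model operator
$$F_0(\xi)=L\xi+T\xi^m,$$
and let $\Phi_0$ be one step of (1) for $F_0$ with the weight $\varphi$. Call $\bar\xi$ *admissible* if $\Phi_0(\bar\xi)$ is defined and regular. A *starlike domain* will mean a set
$$\mathcal D=\bigcup_{\bar\xi\ \text{admissible}}\{x_*+t\xi:\ 0<t<\delta(\bar\xi),\ \|\xi-\bar\xi\|<\delta(\bar\xi)\},\qquad0<\delta(\bar\xi)<\|\bar\xi\|.$$

**Theorem 2.** *Let $(\mathcal C_1)$–$(\mathcal C_3)$ hold, let $\varphi$ have no pole at $0$ or $h_m$, and define $\rho$ by (3).*

(a) *If $\rho\ne0$, every regular vector is admissible. If also $\dim B_1<\infty$, every starlike domain has Lebesgue density one at $x_*$.*

(b) *If $0<|\rho|<1$, there is a starlike domain $\mathcal D$ such that, for $x_0\in\mathcal D$, method (1) is well defined and*
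$$x_n-x_*=\rho^n(u_\infty+o(1))$$
*for a regular vector $u_\infty\ne0$. In particular, $e_{n+1}/e_n\to|\rho|$, and $x_*$ is the only zero of $F$ in $\mathcal D\cup\{x_*\}$.*

(c) *If $\rho=0$ or $|\rho|\ge1$, then for $F(a,b)=(a^m,b+b^2)$, which satisfies $(\mathcal C_1)$–$(\mathcal C_3)$ at $0$, the method breaks down or fails to converge to $0$ from almost every starting point.*

**Proof.** *Step 1: the model.* Since $LF_0'(\xi)=L$, the model has $LP^{-1}=L$ and $LH=0$. Hence
$$L\Phi_0(\xi)=Lz-LF_0(z)=0\tag{5}$$
whenever the step is defined.

At a regular vector $u$ we have $d=u/m$ and $y=(1-\frac2{3m})u$. Therefore
$$H=h_mE,\qquad E=E(u)=I-F_0'(u)^{-1}L.$$
As $LE=0$ and $E\Pi=\Pi$, the operator $E$ is a projection onto $N$. So $\varphi(H)$ and $\mu(H)$ exist, and they act on $N$ as the scalars $\varphi(h_m)$ and $\mu(h_m)$. Thus $z=\zeta u$, $P^{-1}F_0(z)=\zeta^mu/m$, and
$$\Phi_0(u)=\rho u.\tag{6}$$

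If $\rho\ne0$, then $u$ is admissible by (6). In finite dimensions, admissibility means that finitely many determinants are nonzero. They are rational functions of $\xi$ and do not vanish at $u$, so almost every $\xi$ is admissible. For such $\xi$ we have $t\xi\in\mathcal D$ for all small $t>0$. Dominated convergence gives (a).

*Step 2: rescaling.* Put $D_t=L+t^{1-m}\Pi$ and $F_t(\xi)=t^{-1}D_tF(t\xi)$. By $(\mathcal C_2)$ and $(\mathcal C_3)$,
$$\|F_t'(\xi)-F_0'(\xi)\|\le(1+\|\xi\|^{m-1})\,\omega_0(t\|\xi\|),\qquad F_t(0)=0.$$
Let $\Phi$ be the step for $F$. The step for $F_t$ at $\xi$ equals $t^{-1}\Phi(t\xi)$, and it has the same operator $H$.

A step consists of finitely many evaluations, products and inversions, and $F_0,F_0'$ are Lipschitz on bounded sets. So, if $\Phi_0(\bar\xi)$ is defined, then $\Phi_0$ is Lipschitz near $\bar\xi$, and
$$t^{-1}\Phi(t\xi)=\Phi_0(\xi)+O(\omega_0(Ct))\tag{7}$$
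for $\xi$ near $\bar\xi$ and small $t$. The same comparison holds for $t^{-1}d$, $H$ and $F_t'(\xi)^{-1}$.

*Step 3: a cone.* Fix a regular unit vector $\bar u$. Write
$$u=\Pi x,\qquad v=Lx,\qquad r=\|u\|,\qquad\theta=\|v\|/r.$$
Let $W(\delta)$ be the set of $x$ with $0<r<\delta$, $\theta<\delta$ and $\min_\pm\|u/r\pm\bar u\|<\delta$. From now on, constants are uniform on $W(\delta_0)$ for a small $\delta_0$.

Taking $t=r$ in (7) and using (5) and (6), we get
$$x_+=\rho u+O\big(r(\theta+\omega_0(Cr))\big),\qquad Lx_+=O(r\omega_0(Cr)).\tag{8}$$
Fix $\rho_1\in(|\rho|,1)$. If $\delta_0$ is small, then $r_+\le\rho_1r$ and $\theta_+=O(\omega_0(Cr))$. Up to sign, the direction $u/r$ moves by $O(\gamma)$, where $\gamma=\theta+\omega_0(Cr)$.

Let $x_0\in W(\delta)$. As long as the iterates stay in $W(\delta_0)$,
$$\sum_n\gamma_n\le\delta+C\sum_{n\ge0}\omega_0(C\rho_1^n\delta).$$
By the integral condition in $(\mathcal C_3)$, the right side tends to $0$ with $\delta$. So, for small $\delta$, induction shows that the iterates never leave $W(\delta_0)$.

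By (8), the vectors $\tilde u_n=\rho^{-n}u_n$ satisfy $\|\tilde u_{n+1}-\tilde u_n\|\le C\gamma_n\|\tilde u_n\|$. They therefore converge to a nonzero limit. Its direction is close to $\pm\bar u$, so it is regular. Also $\theta_n\to0$, which gives the asymptotic formula.

For an admissible $\bar\xi$, take $\bar u=\Phi_0(\bar\xi)/\|\Phi_0(\bar\xi)\|$. By (7), $\Phi(t\xi)\in W(\delta)$ for $\xi$ near $\bar\xi$ and small $t$. This defines $\mathcal D$. A zero of $F$ in $\mathcal D$ would be a fixed point of $\Phi$ other than $0$, which contradicts convergence. This proves (b).

*Step 4: necessity.* For $F(a,b)=(a^m,b+b^2)$ the iteration decouples as $a_+=\rho a$ and $b_+=f(b)$, with $f$ rational. This settles the case $|\rho|\ge1$.

The symmetry $b\mapsto-1-b$ of $b+b^2$ gives $f(-1-b)=-1-f(b)$, so $f\not\equiv0$. If $\rho=0$, then for almost every $x_0$ we get $x_1=(0,b_1)$ with $b_1\ne0$. At this point $F'$ is singular, so $x_2$ is undefined. □

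Thus no rational weight covered by Theorem 2 guarantees superlinear convergence. We therefore let the weight depend on $d$ as well.

**The adaptive weight.** Fix a rational weight $\varphi$ and put
$$\psi(h)=1+h^2+h^2(1-h)^2,\qquad\sigma_j=\frac{\|(h_jI-H)d\|}{\|d\|}+\|d\|.$$
If $d=0$, stop. Otherwise look for the least integer $j$ with
$$2\le j\le1/\|d\|,\qquad\sigma_j^3\le\|d\|.\tag{9}$$
If there is none, take $A=\varphi(H)$. If there is one, take
$$\begin{aligned}A&=\psi(H)-2\varepsilon H,&\varepsilon&=\|d\|\,\sigma_2\log(1/\|d\|),&&\text{if }j=2,\\ A&=I+\frac{j-1-j\varepsilon}{h_j}H,\quad&\varepsilon&=\sigma_j\log(1/\|d\|),&&\text{if }j\ge3.\end{aligned}\tag{10}$$
Applying $H$ to a vector costs one solve with $P$. So (9) and (10) need no new evaluation or factorization.

We say that the R-order is at least $p$ (see [14]) if, for each $p'\in(1,p)$, there is $c>0$ with $e_n\le\exp(-c\,p'^{\,n})$ for all large $n$.

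**Theorem 3.** *Consider (1) with the adaptive weight.*

(a) *Near a simple solution, it coincides with (1) for the weight $\varphi$.*

(b) *Let $(\mathcal C_1)$–$(\mathcal C_3)$ hold with $\omega_0(t)=O(t)$. If $m=2$, assume also $(\mathcal C_4)$. Let $\varphi$ have no pole at $0$ or $h_m$, and let $\rho\ne0$. Then there is a starlike domain from which the method is well defined and converges to $x_*$. Moreover:*

- *if $m=2$, then $e_{n+1}=o(e_n^2)$ and the R-order is at least $(1+\sqrt{17})/2$;*
- *if $m\ge3$, then $e_{n+1}=o(e_n)$ and the R-order is at least $\sqrt3$.*

**Proof.** As $x$ tends to a simple solution, $H\to0$ and $d\to0$. Since $\sigma_j\ge1-\|H\|$, the test (9) fails. This proves (a).

For (b), let $x\in W(\delta_0)$ and put
$$\lambda=\theta+r,\qquad s=r\lambda=\|v\|+r^2,\qquad\ell=\log(1/r).$$
Note that $r^2\le s\le r$.

*Step 1: basic estimates.* Let $G=D_rP=F_r'(x/r)$ and $E=E(u/r)$. Step 2 of the previous proof gives
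$$d=\frac um+O(s),\quad H=h_mE+O(\lambda),\quad G^{-1}=O(1),\quad P^{-1}L=G^{-1}L=I-E+O(\lambda).\tag{11}$$
By $(\mathcal C_2)$ we have $LG=L+O(r)$, hence $LG^{-1}=L+O(r)$. Now $H=3G^{-1}D_r(P-Q)$ and $d=G^{-1}D_rF(x)$, where $D_r(P-Q)=O(1)$ and $D_rF(x)=O(r)$. It follows that
$$LH=O(r),\qquad Ld=v+O(r^2).\tag{12}$$

If $z=O(r)$, then $LF(z)=Lz+O(\|z\|^2)$ and $D_rF(z)=O(\|Lz\|+\|z\|^2/r)$. Since $\mu(h)=1+3h/(6-h)$, (12) gives $L\mu(H)G^{-1}=L+O(r)$. So the last substep satisfies
$$x_+=z+O(\|Lz\|+\|z\|^2/r),\qquad Lx_+=O(r\|Lz\|+\|z\|^2).\tag{13}$$

Put $w=(h_mI-H)d$. By (11), $w=O(s)$. By (12), $Lw=h_mv+O(r^2)$. Hence $\sigma_m\asymp\lambda$, meaning that each is bounded by a constant multiple of the other.

For $j\ne m$ we have $\sigma_j\ge|h_j-h_m|-O(\lambda)$, which is bounded away from zero uniformly in $j$. So only $j=m$ can pass (9) in $W(\delta_0)$. In Steps 2 and 3 we assume that it does. Then
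$$\lambda^3=O(r).\tag{14}$$

*Step 2: the case $m\ge3$.* Here $\varepsilon\asymp\lambda\ell$. By (10)–(12),
$$z=\varepsilon u+O(s),\qquad Lz=O(r^2).$$
Then (13) and (14) give
$$x_+=\varepsilon\big(u+O(r/\ell)\big),\qquad Lx_+=O(r^3+\varepsilon^2r^2).\tag{15}$$

*Step 3: the case $m=2$.* Here $\varepsilon\asymp s\ell$ and $P^{-1}=O(1/r)$. Put $\nu=x-2d=2\hat x-x$, so that $\nu=O(s)$.

By $(\mathcal C_4)$, the identity $P\hat x=Px-F(x)$ becomes
$$L\hat x+2S(x,\hat x)+3K(x,x,\hat x)=S(x,x)+2K(x,x,x)+O(r^4).\tag{16}$$
In particular,
$$L\hat x=-S(x,\nu)+O(r^3)=O(rs).\tag{17}$$
Expanding $Q$ at $y=(x+2\hat x)/3$, we find
$$\begin{aligned}(3Q-P)x-2F(x)={}&4S(x,\hat x)-2S(x,x)-4K(x,x,x)\\&+4K(x,x,\hat x)+4K(x,\hat x,\hat x)+O(r^4).\end{aligned}$$
Eliminate the terms in $S$ by (16), and use $3Q-P=P(2I-H)$. This gives
$$P\big[(2I-H)x-2d\big]=-2L\hat x+2K(x,\hat x,\nu)+O(r^4).\tag{18}$$
Since $P^{-1}L=O(1)$ and $P^{-1}=O(1/r)$, we conclude from (17) and (18) that
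$$(2I-H)x-2d=O(rs).\tag{19}$$

We first estimate $z^0=x-\psi(H)d$. Direct multiplication shows that $(2-h)\psi(h)=2-h(1-h)^4$. Hence
$$(2I-H)z^0=\big[(2I-H)x-2d\big]+(I-H)^3Hw.$$
By (12), $H=\Pi H+O(r)$. The operator $\Pi H$ maps into $N$, and by (11) the restriction of $I-\Pi H$ to $N$ is $O(\lambda)$. Thus $(I-H)^3H=O(\lambda^3+r)=O(r)$. Also $(2I-H)^{-1}=O(1)$, because $H$ is close to the projection $E$. So $z^0=O(rs)$, and
$$z=z^0+2\varepsilon Hd=\varepsilon u+O(\varepsilon s+rs)=\varepsilon\big(u+O(r/\ell)\big).\tag{20}$$

Next we show that $Lz$ is smaller. We have $P\nu=Px-2F(x)=-v+O(r^3)$. By (11),
$$\nu=-(I-E)v+O(\lambda s+r^2),\qquad\text{so}\qquad H\nu=O(\lambda s+r^2).$$
By (19), $2w=(I-H)(x-\nu)=-2\nu+H\nu+O(rs)$. Therefore
$$Hw=O(\lambda s+r^2).\tag{21}$$

Put $d_1=Hd=d-w$, so that $Hd_1=d_1-Hw$. Expanding both sides of $PHd_1=3(P-Q)d_1$ and using (21), we get
$$LHd_1=4S(d,d_1)-2S(x,Hd_1)+O(r^3)=-2S(\nu,d_1)+O(s^2+r^3).$$
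By the definition of $\psi$, we have $z^0=\hat x-Hd_1-H(I-H)Hw$. Together with (12), (17) and (21), this yields
$$Lz^0=S(\nu,2d_1-x)+O(s^2+r^3)=O(s^2+r^3),$$
because $2d_1-x=-\nu-2w=O(s)$. Also $\varepsilon LHd=O(\varepsilon r^2)=O(r^3)$ by (14). Hence $Lz=O(s^2+r^3)$. Now (13) and (20) give
$$x_+=\varepsilon\big(u+O(r/\ell)\big),\qquad Lx_+=O(r^4+rs^2).\tag{22}$$

*Step 4: the iterates stay in the cone.* In both (15) and (22) we have
$$Lx_+=O(\varepsilon r^2),\qquad r_+\asymp\varepsilon r,\qquad cr^2\ell\le\varepsilon\le Cr^{1/3}\ell.$$
Hence $\lambda_+=O(r)$ and $cr^3\ell\le r_+\le r^{5/4}$, and the direction $u/r$ moves by $O(1/\ell)$. Since $\lambda_+^3=O(r_+/\ell)$, the test (9) is passed again at $x_+$, provided $x_+\in W(\delta_0)$ and $\delta_0$ is small.

If instead the test fails at $x$, then (8) gives $r_+\asymp r$ and $\lambda_+=O(r_+)$. The direction moves, up to sign, by $O(\lambda)$. So the test is passed at $x_+$.

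Starting in $W(\delta)$, only the first step can therefore use $\varphi$. After it, $\ell$ grows at least geometrically, so the total change of direction is $O(\delta+1/\log(1/\delta))$. For small $\delta$, induction shows that all iterates stay in $W(\delta_0)$ and tend to $0$.

Now let $\bar\xi$ be admissible. If $\bar\xi\in N$, then it is regular, and $t\xi\in W(\delta)$ for $\xi$ near $\bar\xi$ and small $t$, with $\bar u=\bar\xi/\|\bar\xi\|$. If $\bar\xi\notin N$, the model satisfies $L(h_jI-H)d=h_jL\bar\xi\ne0$. So all $\sigma_j$ are bounded away from zero at such points $t\xi$. The first step then uses $\varphi$, and by (7) it enters the cone $W(\delta)$ around $\Phi_0(\bar\xi)$. This gives the starlike domain.

*Step 5: the order.* We have $e_n\asymp r_n$ and $r_+\asymp\varepsilon r$, so (14) gives the two $o$-estimates.

Let $m=2$ and $p=(1+\sqrt{17})/2$. Then $p(p-1)=4<2p-1$. By (22),
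$$r_+\le Crs\log(1/r),\qquad s_+\le C(r^4+rs^2).$$
Fix $p'\in(1,p)$. If $t$ is small, $r\le t$ and $s\le t^{p-1}$, then $r_+\le t^{p'}$ and $s_+\le2Ct^4\le(t^{p'})^{p-1}$. So the same two bounds hold at the next step, with $t^{p'}$ in place of $t$.

Let $m\ge3$ and $p=\sqrt3$. By (15),
$$r_+\le Cs\log(1/s),\qquad s_+\le C(r^3+r_+^2).$$
Fix $p'\in(1,p)$. If $t$ is small, $r\le t$ and $s\le t^p$, then $r_+\le t^{p'}$ and $s_+\le C(t^3+t^{2p'})\le(t^{p'})^p$.

In both cases the induction starts at a large index $k$ with $t=r_k^{1/2}$. It gives $r_{k+n}\le t^{p'^{\,n}}$ for all $n\ge0$. □

**Remark 1.**

(a) Since $0<\mu(h_m)<2$, every weight with $0<\varphi(h_m)<m$ has $0<\rho<1$. For all $m\ge2$, this covers the two cases $A=I$ and $A=2V$ of [2], and Jarratt's weight $\varphi(h)=(4-h)/(4-2h)$.

(b) With Jarratt's weight as $\varphi$, the adaptive method has order six at simple solutions satisfying $(\mathcal C_4)$. This is a known type of result [1, 4], and (18) gives a short check. Let $L=I$ and $r=\|x\|$. Then $\hat x=O(r^2)$, $H=O(r)$ and $P^{-1}=I-H/2+O(r^2)$. So (18) becomes $Hd=(4I-2H)\hat x+O(r^4)$, which says that $z=O(r^4)$. Since $\mu(H)P^{-1}=I+O(r^2)$, we get $x_+=O(r^6)$.

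## 3. Numerical Examples

All values below are calculated exactly from the formulas of Section 2.

**Example 3.1.** In [2, Example 3.2], $\omega_0(t)=7.5t$ and $\omega(t)=15t$, and the radius given for $A=I$ is $1/45$. Take $\eta(t)=7.5t$, $\eta_1=1+\bar\omega$ and $q=0$. At $t=2/45$ we find $\omega_0=1/3$, $g_1=2/3$, $g_2=1/2$ and $g_3=7/8$. So Theorem 1 allows $R=2/45$.

**Example 3.2.** Consider (2) on the unit ball. Take $\Gamma=I$ and $(\Pi x)(t)=3t\int_0^1\tau x(\tau)\,d\tau$. Then $m=2$, $T(x,y)=\frac12\Pi(xy)$, and $\omega_0$ may be taken linear. The kernel is spanned by $u(t)=t$, and $T(u,u)=\frac38u$, so $u$ is regular. Theorems 2 and 3 give Table 1.

| Weight | $\varphi(1)$ | Convergence |
|---|---|---|
| $A=I$ | $1$ | linear, rate $3/10$ |
| $A=2V$ | $6/5$ | linear, rate $34/125$ |
| Jarratt | $3/2$ | linear, rate $1/5$ |
| adaptive | any of the above | R-order at least $(1+\sqrt{17})/2$ |

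Table 1: Examples 3.2 and 3.3.

**Example 3.3.** The map $F(a,b,c)=(a^2+c^2,\ ab+c^3,\ c+ab)$ vanishes on the $b$-axis, so the solution $0$ is not isolated. Here $L=\operatorname{diag}(0,0,1)$, $\dim N=2$ and $m=2$. For $u=(a,b,0)$, the determinant of $2T(u,\cdot)$ on $N$ is $2a^2$. So $u$ is regular when $a\ne0$, and Table 1 applies from a set of density one at $0$.

**Example 3.4.** The order for $m=2$ in Theorem 3 cannot be raised for this weight. Let $F(a,b)=(a^2,\ b+ab+a^3)$, and consider a step that uses (10). Then
$$d=\Big(\frac a2,\ \frac{b+ab/2-a^3/2}{1+a}\Big),$$
and $H$ is lower triangular, with
$$H_{11}=1,\qquad H_{22}=\frac a{1+a},\qquad H_{21}=b+2a^2+O(|ab|+|a|^3).$$
Since $\varepsilon=o(|a|)$, the weight has $A_{22}=1+O(a^2)$ and $A_{21}=(1+O(a))H_{21}$. Hence $z=\big(\varepsilon a,\ -\frac12a^3(1+O(\lambda))\big)$.

In the last substep, $\mu(H_{22})/(1+a)=1-a/2+O(a^2)$, and the terms containing $\varepsilon$ contribute $o(a^4)$ to the second component. So $b_+=-\frac14a^4(1+o(1))$. It follows that
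$$r_{n+1}\ge c\,r_ns_n\ge c'r_nr_{n-1}^4.$$
Thus $\log(1/e_n)=O(p^n)$, where $p>0$ and $p^2=p+4$. The R-order is exactly $(1+\sqrt{17})/2$.

## 4. Conclusions

Invertibility of $F'(x_*)$ in the local theory of (1) can be replaced by the directional condition $(\mathcal C_3)$, with a starlike domain in place of a ball. The number $\rho$ then decides which rational weights guarantee convergence and ranks them by their exact rates. The adaptive weight preserves the behaviour at simple solutions. Under the smoothness assumptions of Theorem 3, it has R-order at least $(1+\sqrt{17})/2$ for $m=2$ and at least $\sqrt3$ for $m\ge3$. We have not given explicit sizes for the starlike domains, and we do not claim that these orders are the best possible over all weights.
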